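# Efficient Horizon-Free Learning in Linear MDPs with an Action Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regret bound is horizon-free if, after the total reward is normalized to one, it depends only logarithmically on the episode length $H$. For linear Markov decision processes (MDPs), the horizon-free algorithms known to us are computationally inefficient. The efficient ones pay a polynomial in the horizon, even under a positive action gap $\Delta$. We resolve this conflict for time-homogeneous episodic linear MDPs with a positive gap and expected episode length at most $H$. Our algorithm is an entropy-regularized policy iteration with a Monte Carlo critic, and it spends polynomial time per step. In dimension $d$, its regret is $\tilde{\mathcal O}(d^5/\Delta^3)$ when optimal actions are unique and $\tilde{\mathcal O}(d^8/\Delta^6)$ under arbitrary ties. With unique optimal actions, it tolerates a per-step misspecification of $\tilde\Theta(\Delta/\sqrt d)$, which is the limit already for linear bandits. The analysis builds on the exponential translation of Tan (2026), which we make horizon-free and combine with an optimism certificate that survives critic errors. We also show that an unregularized critic can require exponentially many calls, even when it is much more accurate.

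## 1 Introduction

**Motivation.** Jiang and Agarwal (2018) asked whether long episodes make reinforcement learning harder once the total reward is normalized. Up to logarithms, the answer is no for tabular MDPs (R. Wang et al., 2020; Z. Zhang et al., 2021) and for linear mixture MDPs (Zhou and Gu, 2022).

For linear MDPs (Jin et al., 2020), the picture is incomplete. Chen et al. (2022) and Z. Zhang et al. (2024) obtained horizon-free regret with computationally inefficient algorithms, leaving efficiency open. Under a positive action gap, efficient algorithms reach logarithmic regret, but their bounds are polynomial in the horizon or in the inverse of the smallest cost. The horizon also restricts the misspecification they tolerate (Table 1). We address the following question:

> *In a linear MDP with a positive action gap, can a polynomial-time learner achieve regret and misspecification tolerance that are both free of polynomial dependence on the horizon?*

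Two obstacles arise. Methods based on Bellman backups pay their regression error at every step of an episode. Monte Carlo evaluation avoids this accumulation, but policy improvement can then stall: an action that is much better under the optimal policy may have an advantage of order $1/H$ under the current one.

**Algorithm: Lazy Soft Policy Iteration with Alarms.** Tan (2026) showed that an action gap converts regularized suboptimality into unregularized suboptimality with an exponentially small remainder. A temperature $\tau$ of order $\Delta$ divided by a logarithm is therefore almost free. Tan used this to accelerate a natural actor-critic method in the number of updates. We use it to remove the horizon.

Our entropy bonus is paid by stopping. After drawing action $a$, we raise an *alarm* with probability $1-\pi(a|s)^\tau$ and assign an optimistic payoff. The actor changes a probability only when the critic is accurate enough to justify the change. A policy cover handles exploration, and the alarms reveal which actions are tied.

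**Table 1.** Regret over $K$ episodes in linear MDPs, with logarithms suppressed.

| Reference | Model | Regret | Efficient | Tolerance for polylog regret |
|---|---|---|---|---|
| He et al. (2021) | Inhomogeneous, gap | $d^3H^5/\Delta_0$ | Yes | – |
| W. Zhang et al. (2024) | Inhomogeneous, gap | $d^3H^5/\Delta_0$ | Yes | $\Delta_0/(\sqrt dH^2)$ |
| Chen et al. (2022) | Shortest path, gap | $d^3B_\star^4/(c_{\min}^2\Delta_0)$ | Yes | – |
| Chen et al. (2022) | Shortest path | $d^{3.5}B_\star\sqrt K$ | No | – |
| Z. Zhang et al. (2024) | Homogeneous, fixed length | $\mathrm{poly}(d)\sqrt K$ | No | – |
| **Theorem 6.1** | Homogeneous, random length, gap, no ties | $d^5/\Delta^3$ | Yes | $\Delta/\sqrt d$ |
| **Theorem 7.1** | Homogeneous, random length, gap | $d^8/\Delta^6$ | Yes | $\Delta^2/d^{3/2}$ |

*Note:* $\Delta_0$ is the gap for per-step rewards or costs in $[0,1]$. $B_\star$ bounds the optimal cost, and $c_{\min}$ is the smallest cost. The last three rows normalize the total reward.

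**Analysis and Results.**

- *Horizon-Free Translation:* The remainder in Tan's bound has a coefficient exponential in the horizon, which forces $\tau\lesssim\Delta/H$. Ours has a coefficient linear in $H$ (Theorem 3.1).
- *Optimism from an Inexact Critic:* With critic error $\tau/50$, the actor improves monotonically. Once the critic stops moving, the regularized value dominates the optimal value, with no error term (Lemma 4.2).
- *Unique Optimal Actions (Part I):* We prove regret $\tilde{\mathcal O}(d^5/\Delta^3)$, with a misspecification tolerance that is optimal up to logarithms. We also separate regularized from unregularized critics exponentially.
- *Tied Optimal Actions (Part II):* An optimistic policy randomizes almost only between tied actions. Learning and pruning these ties gives regret $\tilde{\mathcal O}(d^8/\Delta^6)$ under the usual minimal positive gap.

The algorithm needs $K$, a lower bound $\Delta$ and an upper bound $H$. We do not settle the gap-free problem or treat the fixed-length model of Z. Zhang et al. (2024). We do not claim that the regret exponents are optimal.

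**Related Works.** The closest methodological source is Tan (2026), from which we take the translation principle, the temperature scale and the uncentered Monte Carlo critic. Exponentially small entropic bias appears earlier in linear programming (Cominetti and San Martín, 1994; Weed, 2018), and Mei et al. (2020) studied temperatures proportional to $\Delta/\log t$. Farahmand (2011) showed that action gaps improve performance bounds in approximate dynamic programming.

Optimistic payoffs outside a known set come from R-max (Brafman and Tennenholtz, 2002). Policy covers with on-policy regression come from PC-PG (Agarwal et al., 2020). Updating only when improvement is certain is the principle of Weisz et al. (2022), and our pruning is related in spirit to Weisz et al. (2023), who learn which decisions can be ignored. Z. Zhang et al. (2024) used the bounded variation of monotone value sequences in a linear space. Our misspecified version of that fact uses volumetric spanners (Hazan and Karnin, 2016; Bhaskara et al., 2023). Linearity of $Q^*$ and a gap alone do not suffice for online learning (Y. Wang et al., 2021).

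**Notation.** We write $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$ and $\mathrm{Ent}(p)=-\sum_ap_a\log p_a$. The letters $c,C,C',C_1,C_2$ denote positive absolute constants. A tilde hides powers of $\log(dHAK/\Delta)$. Running time counts real arithmetic operations, including exponentials and logarithms.

## 2 Problem Formulation

### 2.1 Setup and Structural Assumptions

The MDP has a countable state space $\mathcal S$, action sets $\mathcal A(s)$ of size at most $A$, and rewards $r(s,a)\in[0,1]$. Each $P(\cdot|s,a)$ is a sub-probability measure whose missing mass ends the episode. We write $PV(s,a)=\sum_{s'}P(s'|s,a)V(s')$. Episodes start from a fixed distribution $\mu$.

The learner observes states and rewards, but knows neither $P$ nor $r$. Let $V^*$ and $Q^*$ be the optimal values for the total reward, and let $g(s,a)=V^*(s)-Q^*(s,a)$. For $K\ge3$, the regret is

$$\mathrm{Reg}(K)=\mathbb E\sum_{k=1}^K\big[V^*(s_1^k)-\text{total reward of episode }k\big].$$

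**Assumption 1 (Normalized Returns).** We have $V^*\le1$. From every state and under every behavior, the expected number of steps is at most $H$.

This includes discounted MDPs with geometric stopping, where $H=1/(1-\gamma)$. It is in force throughout.

**Assumption 2 (Approximate Linearity).** The learner knows features $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|_2\le1$. For every $V:\mathcal S\to[0,3]$, there is a vector $w_V$ such that
$$\|w_V\|_2\le4\sqrt d,\qquad \|r+PV-\phi^\top w_V\|_\infty\le\zeta .$$

A linear MDP in the sense of Jin et al. (2020) satisfies this with $\zeta=0$. If its rewards and one-step transition laws are misspecified by $\zeta_0$, it satisfies this with $\zeta=\mathcal O(\zeta_0)$.

**Assumption 3 (Action Gap).** For some $\Delta\in(0,1]$, every $g(s,a)$ is either zero or at least $\Delta$.

**Assumption 4 (No Ties; Part I only).** Every state has exactly one optimal action.

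### 2.2 The Stopped Process and the Lazy Update

Fix a temperature $\tau\in(0,1]$, a stationary policy $\pi$, and a set $\mathcal K$ of *known* state-action pairs. At state $s$, the *stopped process* for $(\pi,\mathcal K)$ draws $a\sim\pi(\cdot|s)$ and then proceeds as follows.

1. With probability $1-\pi(a|s)^\tau$, an **alarm** occurs, and the process stops with payoff $2$.
2. Otherwise, if $(s,a)\notin\mathcal K$, an **escape** occurs, and the process stops with payoff $1$.
3. Otherwise, it collects $r(s,a)$ and moves according to $P$.

Alarms and escapes are called *events*. Let $V^\pi(s)$ be the expected sum of collected rewards and stopping payoff. Set $Q^\pi=r+PV^\pi$ on $\mathcal K$ and $Q^\pi=1$ elsewhere. Then

$$V^\pi(s)=\Phi\big(\pi(\cdot|s),Q^\pi(s,\cdot)\big),\qquad \Phi(p,q)\triangleq2-\sum_ap_a^{1+\tau}(2-q_a).$$

The alarm probability $1-\sum_ap_a^{1+\tau}$ equals $\tau$ times the Tsallis entropy of order $1+\tau$. Unlike an additive entropy bonus, it keeps values bounded for every policy. We call $\pi$ *optimistic* if $V^\pi\ge V^*$ at every state.

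Let $\epsilon\triangleq\tau/50$. Given a distribution $p$ and an estimate $\hat q$, define $p'=\mathrm{Lazy}(p,\hat q)$ by the first rule that applies:

- **(a)** If $\Phi(p,\hat q)\ge1+\epsilon$, set $p'=p$.
- **(b)** If $\max_a\hat q_a\ge1+3\epsilon$, let $p'$ be the point mass at a maximizer.
- **(c)** Otherwise, put $\hat u_a=2-\hat q_a$ and set
$$p'_a=\min\Big\{\max\big\{p_a,\;z(\hat u_a+\epsilon)^{-1/\tau}\big\},\;z(\hat u_a-\epsilon)^{-1/\tau}\Big\},$$
with $z>0$ chosen so that $\sum_ap'_a=1$.

In case (c), $\hat u_a>1-3\epsilon$. The sum $\sum_a p'_a$ is continuous, nondecreasing and piecewise linear in $z$, and it ranges from $0$ to $\infty$. Hence $z$ exists and can be found by sorting.

### 2.3 The Algorithm

Put $\iota=\log(dHAK/\Delta)$, and define

$$J=\lceil C_1d\iota\rceil,\qquad \lambda=\frac{\epsilon^2}{2304\,dJ},\qquad M=\Big\lceil\frac{2J}{\epsilon}\Big\rceil,\qquad n=\Big\lceil\frac{C_2\iota}{\lambda}\Big\rceil .$$

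The constants $C_1,C_2\ge1$ are fixed in the proofs of Lemmas 4.4 and 4.5. The algorithm has two modes:

- **Mode U** (unique optimal actions): $\tau=\Delta/(4\iota)$, and only escapes are *recorded*.
- **Mode T** (ties): $\tau=\Delta^2/(256\,\iota J)$, and all events are recorded.

Stage $i$ produces a pair $(\pi^{(i)},\mathcal K_i)$. Data are gathered by two subroutines.

**Draw$(i)$.** Play episodes with the stopped process for $(\pi^{(i)},\mathcal K_i)$ until one of them has a recorded event, say at $(s,a)$.

- For an escape, return $x=\phi(s,a)$ and $\psi=0$.
- For an alarm, draw $a'\sim\pi^{(i)}(\cdot|s)$ conditioned on $a'\ne a$. Return $x=0$ and $\psi=\phi(s,a)-\phi(s,a')$.

The real episode does not stop at an event. The drawn action is executed, and the rest of the episode follows $\pi^{(i)}$ unless the critic uses it. A *batch* consists of $n$ calls to Draw$(i)$.

**Critic$(j,\pi)$.** Collect a fresh batch for every $i<j$. After each escape at $(s,a)$, play the rest of that episode with $\pi$. Let $y$ be $r(s,a)$ plus the return of the stopped process for $(\pi,\mathcal K_j)$ from the next state. For alarms, set $y=0$. Summing over all these samples, return

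$$\hat w=\tilde\Lambda^{-1}\frac1n\sum xy,\qquad \tilde\Lambda=j\lambda I+\frac1n\sum xx^\top .$$

The associated estimate is $\hat Q=\phi^\top\hat w$ on $\mathcal K_j$ and $\hat Q=1$ elsewhere.

**Algorithm 1.** Set $\Lambda_1=\Gamma_1=\lambda I$. For $j=1,2,\dots$, until $K$ episodes have been played:

1. **Known set.** Let $\mathcal K_j=\{(s,a):\|\phi(s,a)\|_{\Lambda_j^{-1}}\le1\}$.
2. **Pruning.** In Mode U, let $\mathcal A_j(s)=\mathcal A(s)$. In Mode T, scan $\mathcal A(s)$ in a fixed order. Keep $a$ in $\mathcal A_j(s)$ if $\|\phi(s,a)-\phi(s,b)\|_{\Gamma_j^{-1}}>1$ for every previously kept $b$.
3. **Policy iteration.** Let $\pi_0$ be uniform on $\mathcal A_j(s)$, and let $\hat w_0=$ Critic$(j,\pi_0)$. For $k=0,\dots,M-1$:
   - Set $\pi_{k+1}(\cdot|s)=\mathrm{Lazy}(\pi_k(\cdot|s),\hat Q_k(s,\cdot))$ on $\mathcal A_j(s)$.
   - Compute $\hat w_{k+1}=$ Critic$(j,\pi_{k+1})$.
   - Leave the loop if $\|\hat w_{k+1}-\hat w_k\|_{\Lambda_j}\le8\epsilon$.

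   Let $\pi^{(j)}$ be the last policy evaluated.
4. **Cover batch.** Collect one batch from Draw$(j)$ and set
$$\Lambda_{j+1}=\Lambda_j+\lambda I+\frac1n\sum xx^\top,\qquad \Gamma_{j+1}=\Gamma_j+\lambda I+\frac1n\sum\psi\psi^\top .$$

Policies are stored through their weight vectors and are computed only at visited states, by at most $M$ lazy updates. The memory and the time per step are therefore polynomial in $d$, $A$, $1/\Delta$ and $\iota$.

## 3 Suboptimality and Translation Bounds

Let $T$ be the last step of the stopped process. Let $p_{al}$ and $p_{esc}$ be the probabilities of an alarm and of an escape, and put
$$G=\mathbb E\sum_{t\le T}g(s_t,a_t).$$
The statements in this section hold from every starting state, and hence also on average over $\mu$.

**Lemma 3.1 (Suboptimality Decomposition).** For every $(\pi,\mathcal K)$, we have $0\le V^\pi\le3$ and
$$G\le V^*-V^\pi+2p_{al}+p_{esc}.$$
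An episode that follows the stopped process through step $T$, and then behaves arbitrarily, has expected regret at most $G+p_{al}+p_{esc}$.

Without ties, a policy cannot randomize unless it also makes mistakes. Its alarms can therefore be charged to $G$.

**Theorem 3.1 (Horizon-Free Exponential Translation).** Under Assumptions 3 and 4, let $\Psi=\tau HA\,e^{-\Delta/(4\tau)}$. For every $(\pi,\mathcal K)$,
$$p_{al}\le\frac G4+\Psi,\qquad G\le2(V^*-V^\pi)+2p_{esc}+4\Psi .$$

With ties, alarms can be frequent even when $G=0$. However, the alarms between actions of different optimal value can still be charged to $G$.

**Lemma 3.2 (Translation with Ties).** Let $Z=(Q^*(s,a)-Q^*(s,a'))^2$ if an alarm occurs at $(s,a)$, with $a'$ chosen as in Draw. Let $Z=0$ otherwise. For every $(\pi,\mathcal K)$,
$$\mathbb EZ\le4\tau\iota\,G+1/K .$$

## 4 Actor Progress and Critic Accuracy

### 4.1 Monotone Improvement and Optimism

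We first examine one lazy update at a single state.

**Lemma 4.1 (Lazy Update).** Let $\|q-\hat q\|_\infty\le\epsilon$ and $p'=\mathrm{Lazy}(p,\hat q)$.

(i) We have $\Phi(p',q)\ge\Phi(p,q)$.

(ii) If $q^+\ge q$ and $\|q^+-\hat q\|_\infty\le9\epsilon$, then $\Phi(p',q^+)\ge\min\{1,\max_aq^+_a\}$.

Neither conclusion has an error term, so nothing accumulates along an episode.

**Lemma 4.2 (Optimism Certificate).** Fix $\mathcal K$ and nonempty action subsets $\mathcal A'(s)$. Let $\pi_0,\pi_1,\dots$ be generated by lazy updates on these subsets, with $\|\hat Q_k-Q^{\pi_k}\|_\infty\le\epsilon$ for all $k$. Then $V^{\pi_{k+1}}\ge V^{\pi_k}$.

If, in addition, every $\mathcal A'(s)$ contains an optimal action and $\|\hat Q_{k+1}-\hat Q_k\|_\infty\le8\epsilon$, then $\pi_{k+1}$ is optimistic.

The number of updates is controlled by the dimension, rather than by a contraction rate.

**Lemma 4.3 (Variation of Monotone Sequences).** Let $0\le F_0\le F_1\le\dots\le F_m\le4$ be functions of $(s,a)$, each within $\zeta$ of a linear function of $\phi$. Then
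$$\sum_{k<m}\|F_{k+1}-F_k\|_\infty\le12d+6\sqrt d\,\zeta\,m .$$

### 4.2 Stages and Critic Accuracy

**Lemma 4.4 (Number of Recorded Events).** For $C_1$ sufficiently large, Algorithm 1 starts at most $J$ stages. It records at most
$$N\triangleq n(M+1)J^2=\mathcal O(d^5\iota^5/\tau^3)$$
events.

**Lemma 4.5 (Critic Accuracy).** Suppose that Assumption 2 holds with $\zeta\le\epsilon/(12\sqrt J)$, and that $C_2$ is sufficiently large. On an event $\mathcal E$ of probability at least $1-1/K$, every completed call Critic$(j,\pi)$ satisfies
$$\|\hat w-w_{V^\pi}\|_{\Lambda_j}\le\epsilon/2,\qquad \|\hat Q-Q^\pi\|_\infty\le\epsilon .$$

These lemmas combine into a guarantee for each stage, which uses no gap assumption.

**Theorem 4.1 (Stagewise Optimism).** Assume the conditions of Lemma 4.5. On $\mathcal E$, the policy $\pi^{(j)}$ is optimistic for $\mathcal K_j$ whenever every $\mathcal A_j(s)$ contains an optimal action.

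# Part I. Unique Optimal Actions

## 5 Planning with an Inexact Critic

To isolate the role of regularization, we first remove exploration. All pairs are known, and an oracle evaluates policies with arbitrary errors of bounded size.

**Theorem 5.1 (Horizon-Free Error Tolerance).** Let $\tau=\Delta/(4\log(eHA))$, and suppose that Assumptions 2–4 hold with $\zeta\le\epsilon/(6\sqrt d)$. Run lazy updates with an oracle satisfying $\|\hat Q_k-Q^{\pi_k}\|_\infty\le\epsilon$, and stop once $\|\hat Q_{k+1}-\hat Q_k\|_\infty\le8\epsilon$.

The procedure stops within $120d/\tau+2$ oracle calls. The greedy policy for its last estimate is exactly optimal.

The same conclusion fails for every method that sees only unregularized evaluations.

**Theorem 5.2 (Lower Bound without Regularization).** For integers $m\ge1$ and $h\ge2$, there are $2^m$ tabular MDPs with $m+1$ states, $A=2$, $H=h+1$, $V^*\equiv1$, $\Delta=1$ and no ties. Each comes with an oracle for the unregularized action values of stationary policies, with error at most $3m/h$.

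Consider any randomized algorithm that accesses the MDP only through $\ell$ oracle calls and outputs a stationary policy. On one of these MDPs, its output has value greater than $2m/h$ with probability at most $(\ell+1)2^{-m}$.

**Remark 5.1 (Exponential Separation).** Take $h=m^2$. An unregularized critic with error $3/m$ needs $\Omega(2^m)$ calls. By Theorem 5.1 with one-hot features, a regularized critic with error $c/\log m$ needs only $\mathcal O(m\log m)$ calls.

## 6 Regret and Misspecification (Unique Optimal Actions)

By Theorem 3.1, an optimistic policy pays a constant regret per escape, plus an exponentially small tail. Lemma 4.4 bounds the number of escapes.

**Theorem 6.1 (Horizon-Free Regret without Ties).** Suppose that Assumptions 1–4 hold with $\zeta\le c\Delta/(\sqrt d\,\iota^{3/2})$. Then Algorithm 1 in Mode U satisfies
$$\mathrm{Reg}(K)\le4N+7=\mathcal O\!\left(\frac{d^5\log^8(dHAK/\Delta)}{\Delta^3}\right).$$

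The tolerance cannot be improved beyond logarithmic factors. This follows from the construction of Du et al. (2020) and Lattimore et al. (2020), which we record in our notation.

**Lemma 6.1 (Limit on Misspecification).** For every $d$, $K$, $\Delta$ and every algorithm, there is an MDP satisfying Assumptions 1–4 with $H=1$, $A=2K$ and $\zeta=2\Delta\sqrt{\log(2K)/d}$ on which $\mathrm{Reg}(K)\ge\Delta K/2$.

**Remark 6.1 (Time-Inhomogeneous Models).** Consider the fixed-length inhomogeneous model with per-step rewards in $[0,1]$ and gap $\Delta_0$. Add the time index to the state, place each step's features in a separate block, and divide the rewards by $H$. This gives our model with dimension $dH$ and gap $\Delta_0/H$.

Without ties, Theorem 6.1 then tolerates misspecification $\tilde\Theta(\Delta_0/(\sqrt dH^{3/2}))$. This improves the tolerance of W. Zhang et al. (2024) by a factor $\sqrt H$, at the price of a larger polynomial in the regret.

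# Part II. Tied Optimal Actions

## 7 Regret and Misspecification (Tied Optimal Actions)

With ties, the entropy bonus can attract the policy to a region with many equally good actions, even if entering that region is a mistake. Lemma 3.2 shows that the resulting alarms are informative: their feature differences are, on average, nearly orthogonal to $w_{V^*}$. Pruning along these directions is therefore safe.

**Lemma 7.1 (Safe Pruning).** Suppose that Assumptions 2 and 3 hold with $\zeta\le\epsilon/(12\sqrt J)$, and run Algorithm 1 in Mode T. With probability at least $1-2/K$, every $\mathcal A_j(s)$ constructed contains an optimal action, and every $\pi^{(j)}$ constructed is optimistic.

**Theorem 7.1 (Horizon-Free Regret with Ties).** Suppose that Assumptions 1–3 hold with $\zeta\le c\Delta^2/(d^{3/2}\iota^{5/2})$. Then Algorithm 1 in Mode T satisfies
$$\mathrm{Reg}(K)\le3N+2=\mathcal O\!\left(\frac{d^8\log^{11}(dHAK/\Delta)}{\Delta^6}\right).$$

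We do not know whether the tolerance $\tilde\Theta(\Delta/\sqrt d)$ can also be reached with ties.

## Appendix A. Technical Details

### A.1 Proofs for Section 3

**Proof of Lemma 3.1 (Suboptimality Decomposition).**

(i) *Telescoping.* At each step, $V^*(s_t)=g(s_t,a_t)+Q^*(s_t,a_t)$. At steps without an event, expand $Q^*=r+PV^*$. All terms are bounded and $\mathbb ET\le H$, so summation gives
$$V^*=G+\mathbb E[\text{collected rewards}]+\mathbb E\big[Q^*(s_T,a_T)\mathbf 1\{\text{event}\}\big].$$

(ii) *Comparison.* By definition, $V^\pi=\mathbb E[\text{collected rewards}]+2p_{al}+p_{esc}$. Since $Q^*\ge0$, we obtain
$$0\le V^\pi\le V^*-G+2p_{al}+p_{esc}\le3 .$$

(iii) *Episode Regret.* Step (i), applied without stopping, shows that the expected regret of any behavior equals its expected sum of gaps. This sum is at most $1$ from any state. The steps through $T$ contribute $G$. Later steps exist only after an event, so they contribute at most $p_{al}+p_{esc}$. $\square$

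**Proof of Theorem 3.1 (Horizon-Free Exponential Translation).**

(i) *One-Step Bound.* Fix $s$, and write $\pi_a=\pi(a|s)$ and $g_a=g(s,a)$. Since $1-\pi_a^\tau\le\tau\log(1/\pi_a)$, the alarm probability at $s$ is at most $\tau\,\mathrm{Ent}(\pi)$.

Apply the Gibbs inequality $\mathrm{Ent}(\pi)+\sum_a\pi_av_a\le\log\sum_ae^{v_a}$ with $v_a=-g_a/(4\tau)$. Exactly one $g_a$ vanishes and the others are at least $\Delta$. Therefore
$$\tau\,\mathrm{Ent}(\pi)\le\frac14\sum_a\pi_ag_a+\tau Ae^{-\Delta/(4\tau)} .$$

(ii) *Synthesis.* Whether $t\le T$ is determined before $a_t$ is drawn. Summing Step (i) over $t\le T$ gives $p_{al}\le G/4+\Psi$. Substituting this into Lemma 3.1 and subtracting $G/2$ gives the second bound. $\square$

**Proof of Lemma 3.2 (Translation with Ties).**

(i) *Pair Probabilities.* At a fixed state, an alarm with the ordered pair $a\ne a'$ has probability
$$\pi_a\pi_{a'}\frac{1-\pi_a^\tau}{1-\pi_a}.$$
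For this pair, $Z=(g_a-g_{a'})^2\le\min\{1,g_a+g_{a'}\}$.

(ii) *Splitting by Probability.* Suppose that $\pi_a\ge e^{-\iota}$. The inequality $x\log(1/x)\le1-x$ gives
$$1-\pi_a^\tau\le\tau\log(1/\pi_a)\le\tau(1-\pi_a)\big(1+\log(1/\pi_a)\big)\le2\tau\iota(1-\pi_a).$$
These actions contribute at most $4\tau\iota\sum_a\pi_ag_a$ to $\mathbb EZ$ at this step. The remaining actions have total probability at most $Ae^{-\iota}$.

(iii) *Synthesis.* Sum over $t\le T$ and use $HAe^{-\iota}\le1/K$. $\square$

### A.2 Proofs for Section 4

**Proof of Lemma 4.1 (Lazy Update).**

(i) *Cases (a) and (b).* The map $q\mapsto\Phi(p,q)$ is monotone and $1$-Lipschitz in the supremum norm. In case (a), $\Phi(p',q)=\Phi(p,q)\ge1$. In case (b), $\Phi(p',q)\ge1+2\epsilon>\Phi(p,q)$. Both claims follow in these cases, because $q^+\ge q$.

(ii) *Improvement in Case (c).* Put $u_a=2-q_a$, which is positive and lies in $[\hat u_a-\epsilon,\hat u_a+\epsilon]$. Convexity of $x^{1+\tau}$ and $\sum_a(p_a-p'_a)=0$ give
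$$\Phi(p',q)-\Phi(p,q)\ge(1+\tau)\sum_a\big((p'_a)^\tau u_a-z^\tau\big)(p_a-p'_a).$$

If $p'_a>p_a$, then $(p'_a)^\tau=z^\tau/(\hat u_a+\epsilon)$, and both factors are nonpositive. If $p'_a<p_a$, then $(p'_a)^\tau=z^\tau/(\hat u_a-\epsilon)$, and both factors are nonnegative. Hence every summand is nonnegative.

(iii) *Certificate in Case (c).* Put $u^+_a=2-q^+_a$ and $v_a=(p'_a)^\tau u_a^+$. Using $\hat u_a>1-3\epsilon$ and $\epsilon\le1/50$, we have
$$1-11\epsilon\le\frac{\hat u_a-9\epsilon}{\hat u_a+\epsilon}\le\frac{v_a}{z^\tau}\le\frac{\hat u_a+9\epsilon}{\hat u_a-\epsilon}\le1+11\epsilon .$$
Thus $v_a/v_b\le1+29\epsilon\le1+\tau$ for all $a,b$. For every $b$, it follows that
$$2-\Phi(p',q^+)=\sum_ap'_av_a\le v_b\big(1+\tau(1-p'_b)\big)\le v_b\,(p'_b)^{-\tau}=2-q_b^+ .\qquad\square$$

**Proof of Lemma 4.2 (Optimism Certificate).**

(i) *Comparison Principle.* Suppose that a bounded function $D\ge0$ satisfies $D\le P^\pi D$, where $P^\pi$ is the state kernel of some policy. Iterating gives $D\le\|D\|_\infty\,\mathbb P(\text{more than }t\text{ steps})$ for every $t$. Assumption 1 forces $D=0$.

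(ii) *Monotonicity.* Lemma 4.1(i) gives $V^{\pi_k}(s)\le\Phi(\pi_{k+1}(\cdot|s),Q^{\pi_k}(s,\cdot))$. Subtracting the equation for $V^{\pi_{k+1}}$ yields
$$(V^{\pi_k}-V^{\pi_{k+1}})(s)\le\sum_{a:(s,a)\in\mathcal K}\pi_{k+1}(a|s)^{1+\tau}\,P(V^{\pi_k}-V^{\pi_{k+1}})(s,a).$$
Step (i) applies to the positive part of $V^{\pi_k}-V^{\pi_{k+1}}$. Hence $V^{\pi_{k+1}}\ge V^{\pi_k}$ and $Q^{\pi_{k+1}}\ge Q^{\pi_k}$.

(iii) *Optimism.* Write $\pi=\pi_{k+1}$. The additional hypothesis gives $\|Q^\pi-\hat Q_k\|_\infty\le9\epsilon$. For an optimal action $a^*(s)\in\mathcal A'(s)$, Lemma 4.1(ii) yields
$$V^\pi(s)\ge\min\{1,Q^\pi(s,a^*(s))\}.$$

Let $D=(V^*-V^\pi)_+$, and suppose that $D(s)>0$. Then $V^\pi(s)<1$, so $Q^\pi(s,a^*(s))\le V^\pi(s)<1$. In particular, this pair is known. Therefore
$$D(s)\le(Q^*-Q^\pi)(s,a^*(s))\le PD(s,a^*(s)).$$
Step (i) gives $D=0$. $\square$

**Proof of Lemma 4.3 (Variation of Monotone Sequences).**

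(i) *Spanning Points.* Work in the span of the features, of dimension $d'\le d$. The case $d'=0$ is immediate. Let $\rho\in(0,\infty)$ be the supremum of $\det\sum_{i=1}^{2d'}\phi(e_i)\phi(e_i)^\top$ over state-action pairs $e_i$, with repetitions allowed. Choose pairs whose matrix $\Sigma$ has determinant at least $2\rho/3$.

Add any further pair $e$, and let $\Sigma'=\Sigma+\phi(e)\phi(e)^\top$. By the Cauchy–Binet formula, the $2d'+1$ determinants obtained by deleting one pair sum to $(d'+1)\det\Sigma'$. Each is at most $\rho$, so $\det\Sigma'\le2\rho$. Hence
$$1+\|\phi(e)\|^2_{\Sigma^{-1}}=\frac{\det\Sigma'}{\det\Sigma}\le3 .$$
Consequently, $(\phi(e)^\top u)^2\le2\sum_i(\phi(e_i)^\top u)^2$ for all $e$ and $u$.

(ii) *Synthesis.* The increment $f_k=F_{k+1}-F_k$ is nonnegative and within $2\zeta$ of a linear function. By Step (i),
$$\|f_k\|_\infty\le2\zeta+\sqrt2\Big(\sum_if_k(e_i)+2\zeta\sqrt{2d}\Big)\le\sqrt2\sum_if_k(e_i)+6\sqrt d\,\zeta .$$
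Sum over $k$, using $\sum_kf_k(e_i)\le4$ and $8\sqrt2<12$. $\square$

**Proof of Lemma 4.4 (Number of Recorded Events).**

(i) *Determinant Growth.* Let $\beta$ be the fraction of escapes in cover batch $j$. Every escape has $\|x\|_{\Lambda_j^{-1}}>1$. Every recorded alarm involves two distinct kept actions, so $\|\psi\|_{\Gamma_j^{-1}}>1$.

For $X\succeq0$, we have $\det(\Lambda+X)\ge\det(\Lambda)(1+\operatorname{tr}\Lambda^{-1}X)$. The product $\det\Lambda_j\det\Gamma_j$ therefore grows by a factor of at least $(1+\beta)(2-\beta)\ge2$ per stage.

Both $\Lambda_{j+1}$ and $\Gamma_{j+1}$ are at most $5(j+1)I$. Completing $J$ stages would thus require
$$J\le2d\log_2\big(5(J+1)/\lambda\big).$$

(ii) *Choice of $C_1$.* In both modes, $1/\tau\le256\,\iota J/\Delta^2$. Moreover, $J\le2C_1d\iota$, and each of $d,\iota,1/\Delta$ is at most $e^\iota$. The right side above is therefore at most $Cd(\iota+\log C_1)$. This is smaller than $J$ when $C_1$ is large.

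(iii) *Synthesis.* A stage uses at most $(M+1)(J-1)+1\le(M+1)J$ batches, so at most $N$ events are recorded. Finally, $n=\mathcal O(dJ\iota/\tau^2)$, $M=\mathcal O(J/\tau)$ and $J=\mathcal O(d\iota)$. $\square$

**Proof of Lemma 4.5 (Critic Accuracy).** For this proof, let the algorithm run without the limit of $K$ episodes. If Draw$(i)$ has probability zero of recording an event, stage $i$ never ends, and its law is never used. Otherwise, given $(\pi^{(i)},\mathcal K_i)$, its calls return independent samples from a fixed law $\nu_i$.

(i) *Covariance Comparison.* We use the following consequence of the matrix Chernoff bound (Tropp, 2012). Take $n$ independent $d\times d$ matrices with mean $I$ and eigenvalues in $[0,R]$. Their average lies between $I/2$ and $3I/2$, except with probability at most $2de^{-n/(12R)}$.

Let $\Sigma_i=\lambda I+\mathbb E_{\nu_i}xx^\top$. Apply this bound to $\Sigma_i^{-1/2}(\lambda I+xx^\top)\Sigma_i^{-1/2}$ with $R=2/\lambda$. Except with probability $2de^{-n\lambda/24}$, a batch from $\nu_i$ satisfies
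$$\tfrac12\Sigma_i\preceq\lambda I+\frac1n\sum xx^\top\preceq\tfrac32\Sigma_i .$$
If all batches do so, then $\Lambda_j\preceq3\tilde\Lambda$ in every critic call.

(ii) *Monte Carlo Noise.* Condition on the past and on the pairs sampled in one critic call. The targets of the escapes are independent, with means $(r+PV^\pi)(s,a)$. Let $\xi$ denote the centered targets, with $\xi=0$ for alarms.

From any state, the total reward exceeds $2$ with probability at most $1/2$. When it first exceeds $2$, it is at most $3$. By the Markov property, it exceeds $3l$ with probability at most $2^{-l}$. The stopping payoff is at most $2$, so each $\xi$ is sub-exponential with an absolute constant.

Bernstein's inequality (Vershynin, 2018, Theorem 2.8.2) now gives, for fixed coefficients $b$ and any $u\ge1$,
$$\mathbb P\Big(\Big|\sum_lb_l\xi_l\Big|>Cu\|b\|_2\Big)\le2e^{-u}.$$
Each coordinate of $\tilde\Lambda^{-1/2}\frac1n\sum x\xi$ has this form, with $\|b\|_2^2\le1/n$. Except with probability $2de^{-u}$, we therefore have
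$$\Big\|\frac1n\sum x\xi\Big\|_{\tilde\Lambda^{-1}}\le Cu\sqrt{d/n}.$$

(iii) *Union Bound.* The numbers of batches and of critic calls are each at most $(M+1)J^2\le e^{C\iota}$. Take $u=C'\iota$ with $C'$ large, and note that $n\ge C_2d\iota^2/\epsilon^2$. For $C_2$ large, the total failure probability in Steps (i) and (ii) is at most $1/K$, and the last display is at most $\epsilon/12$.

(iv) *Synthesis.* Write $w=w_{V^\pi}$, which exists by Lemma 3.1 and Assumption 2. Then $y=x^\top w+\delta+\xi$ with $|\delta|\le\zeta$, so
$$\hat w-w=\tilde\Lambda^{-1}\Big(\frac1n\sum x(\xi+\delta)-j\lambda w\Big).$$
Since $\frac1n\sum xx^\top\preceq\tilde\Lambda$, the Cauchy–Schwarz inequality bounds $\|\frac1n\sum x\delta\|_{\tilde\Lambda^{-1}}$ by $(\frac1n\sum\delta^2)^{1/2}\le\sqrt J\zeta$. Therefore
$$\|\hat w-w\|_{\tilde\Lambda}\le\frac\epsilon{12}+\sqrt J\,\zeta+4\sqrt{dJ\lambda}\le\frac\epsilon4 .$$
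Step (i) gives $\|\hat w-w\|_{\Lambda_j}\le\epsilon/2$. On $\mathcal K_j$, the prediction error is at most $\epsilon/2+\zeta\le\epsilon$. Outside $\mathcal K_j$, it is zero. $\square$

**Proof of Theorem 4.1 (Stagewise Optimism).**

(i) *A Passed Test.* If $\|\hat w_{k+1}-\hat w_k\|_{\Lambda_j}\le8\epsilon$, the definition of $\mathcal K_j$ gives $\|\hat Q_{k+1}-\hat Q_k\|_\infty\le8\epsilon$. Lemmas 4.5 and 4.2 then imply optimism. It remains to show that some test is passed.

(ii) *A Failed Test.* Put $F_k=r+PV^{\pi_k}\in[0,4]$ on all pairs, and define
$$f_k=F_{k+1}-F_k,\qquad u_k=w_{V^{\pi_{k+1}}}-w_{V^{\pi_k}}.$$
Lemma 4.2 gives $f_k\ge0$. Let $\bar f_k=\frac1n\sum f_k(s,a)$, summed over the escapes of all earlier cover batches.

If test $k$ fails, Lemma 4.5 and the triangle inequality give
$$7\epsilon<\|u_k\|_{\Lambda_j}\le8\sqrt{dJ\lambda}+2\sqrt J\zeta+\big(\|f_k\|_\infty\bar f_k\big)^{1/2}\le\epsilon+\frac{\|f_k\|_\infty+\bar f_k}2 .$$

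(iii) *Synthesis.* Suppose that all $M$ tests fail. We have $\sum_k\bar f_k\le4J$ and $6\sqrt d\,\zeta\le\epsilon$. Lemma 4.3 yields
$$12\epsilon M<12d+\epsilon M+4J\le16J+\epsilon M .$$
This contradicts $M\ge2J/\epsilon$. $\square$

### A.3 Proofs for Section 5

**Proof of Theorem 5.1 (Horizon-Free Error Tolerance).**

(i) *Termination.* Each failed test implies $\|Q^{\pi_{k+1}}-Q^{\pi_k}\|_\infty>6\epsilon$. If the first $m$ tests fail, Lemmas 4.2 and 4.3 give $6\epsilon m\le12d+\epsilon m$. Hence $m\le120d/\tau$.

(ii) *Exact Optimality.* The last policy $\pi$ is optimistic by Lemma 4.2. Theorem 3.1, with $p_{esc}=0$ and $G\ge0$, gives $V^\pi\le V^*+2\Psi$. Therefore
$$Q^*-\epsilon\le\hat Q\le Q^*+2\Psi+\epsilon .$$
Since $\Psi\le\tau\le\Delta/4$, we have $2\Psi+2\epsilon<\Delta$. Every greedy action is thus optimal. $\square$

**Proof of Theorem 5.2 (Lower Bound without Regularization).**

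(i) *Construction.* Arrange $m$ states in a cycle, with actions $\{0,1\}$ and zero rewards, and start on the cycle. Fix $\sigma\in\{0,1\}^m$. At state $i$, action $\sigma_i$ leads to a goal state with probability $1/h$, and otherwise to the next state of the cycle. The other action ends the episode. The goal has one action, which pays $1$ and ends the episode. These MDPs have the stated parameters.

(ii) *Oracle.* Let $p_\sigma(\pi)=\prod_i\pi(\sigma_i|i)$. If $p_\sigma(\pi)\le1/2$, the expected number of steps on the cycle is at most $2m$. On the cycle, state values are then at most $2m/h$, and action values are at most $3m/h$.

In this case, the oracle gives the default answer: $0$ on the cycle and $1$ at the goal. Otherwise, it gives the exact action values.

(iii) *Counting.* Since $\sum_\sigma p_\sigma(\pi)=1$, each policy has $p_\sigma(\pi)>1/2$ for at most one $\sigma$. Fix the algorithm's random bits and feed it default answers. Its queries and its output single out at most $\ell+1$ strings in this way. For every other string, the actual run is identical, and the output has value at most $2m/h$. Averaging over the random bits and a uniform $\sigma$ proves the claim. $\square$

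### A.4 Proofs for Section 6

**Proof of Theorem 6.1 (Horizon-Free Regret without Ties).**

(i) *Optimism.* For $c$ small, the hypothesis gives $\zeta\le\epsilon/(12\sqrt J)$. Mode U prunes no actions. By Theorem 4.1, all stage policies are optimistic with probability at least $1-1/K$.

(ii) *One Episode.* Every episode begins with a pair $(\pi^{(i)},\mathcal K_i)$ determined by the past. If this policy is optimistic, Theorem 3.1 gives
$$G\le2p_{esc}+4\Psi,\qquad p_{al}\le p_{esc}/2+2\Psi .$$
By Lemma 3.1, the conditional expected regret is at most $4p_{esc}+6\Psi$. If the policy is not optimistic, it is at most $1$.

(iii) *Synthesis.* The expected sum of $p_{esc}$ over episodes equals the expected number of recorded events, which is at most $N$. Moreover, $\Psi\le HAe^{-\iota}\le1/K$. Hence $\mathrm{Reg}(K)\le4N+6+1$. Substituting $\tau=\Delta/(4\iota)$ into Lemma 4.4 gives the stated order. $\square$

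**Proof of Lemma 6.1 (Limit on Misspecification).** Draw $A=2K$ independent uniform vectors from $\{\pm d^{-1/2}\}^d$, and put $\alpha=2\sqrt{\log(A)/d}$. By Hoeffding's inequality, a given pair has absolute inner product above $\alpha$ with probability at most $2/A^2$. A union bound therefore gives unit vectors $\phi_a$ with $|\phi_a^\top\phi_b|\le\alpha$ for all $a\ne b$.

Use one state, immediate termination, and rewards $r(a)=\Delta\mathbf 1\{a=a^*\}$. Assumption 2 holds with $w=\Delta\phi_{a^*}$ and $\zeta=\Delta\alpha$. The learner sees only zeros until it plays $a^*$. For a uniform $a^*$, it therefore never plays $a^*$ with probability at least $1/2$. $\square$

### A.5 Proofs for Section 7

**Proof of Lemma 7.1 (Safe Pruning).**

(i) *A Supermartingale.* Put $\kappa=32\tau\iota=\Delta^2/(8J)\le1$. Suppose that episode $k$ is played while collecting a cover batch whose policy is optimistic, a property determined by the past. In that case, set $X_k=Z-\kappa\mathbf 1\{\text{event}\}$. For all other episodes, set $X_k=0$.

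In the first case, let $p$ be the conditional probability of an event. Lemma 3.1 gives $G\le2p$, so Lemma 3.2 gives $\mathbb EZ\le\kappa p/4+1/K$. Using $e^Z\le1+2Z$ and $e^{-\kappa}\le1-\kappa/2$, we obtain
$$\mathbb E[e^{X_k}\mid\text{past}]\le1+2\mathbb EZ-\frac{\kappa p}2\le1+\frac2K .$$

Thus $\exp(\sum_{l\le k}X_l-2k/K)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, with probability at least $1-1/K$,
$$\sum_{l\le k}X_l\le2+\log K\le3\iota\qquad\text{for all }k\le K .$$
We work on the intersection of this event with $\mathcal E$.

(ii) *The Learned Directions Are Nearly Ties.* Suppose inductively that $\pi^{(i)}$ is optimistic for all $i<j$. The earlier cover batches contain $(j-1)n$ events. Summing over them, and using $n\ge2304\,\iota/\Delta^2$, gives
$$\frac1n\sum Z\le\kappa J+\frac{3\iota}n\le\frac{\Delta^2}4 .$$

Let $w^*=w_{V^*}$, so that $\|Q^*-\phi^\top w^*\|_\infty\le\zeta$. Every alarm satisfies $|\psi^\top w^*|\le\sqrt Z+2\zeta$. Hence
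$$\|w^*\|_{\Gamma_j}\le4\sqrt{dJ\lambda}+2\sqrt J\zeta+\frac\Delta2\le\frac\epsilon4+\frac\Delta2 .$$

(iii) *Synthesis.* If an optimal action $a$ is discarded at $s$, some kept action $b$ has $\|\phi(s,a)-\phi(s,b)\|_{\Gamma_j^{-1}}\le1$. Therefore
$$g(s,b)=Q^*(s,a)-Q^*(s,b)\le2\zeta+\|w^*\|_{\Gamma_j}<\Delta .$$
Assumption 3 forces $g(s,b)=0$. Every $\mathcal A_j(s)$ thus contains an optimal action. Theorem 4.1 shows that $\pi^{(j)}$ is optimistic, which closes the induction. $\square$

**Proof of Theorem 7.1 (Horizon-Free Regret with Ties).** For $c$ small, the hypothesis gives $\zeta\le\epsilon/(12\sqrt J)$.

Consider an episode that begins with an optimistic policy, and let $p$ be its conditional event probability. By Lemma 3.1, its conditional expected regret is at most $G+p\le3p$. Mode T records every such event, so these episodes contribute at most $3N$ in total.

By Lemma 7.1, the remaining episodes contribute at most $K\cdot(2/K)=2$. Substituting $1/\tau=\mathcal O(d\iota^2/\Delta^2)$ into Lemma 4.4 gives $N=\mathcal O(d^8\iota^{11}/\Delta^6)$. $\square$
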